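# A Sharp Comparison for the Upper Quantiles of Gaussian Suprema

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let two Gaussian processes have a common mean, ordered increments, and ordered variances. We show that at every level $p\ge 1/2$, the quantile of the supremum of the smaller process exceeds that of the larger by at most $\omega/\sqrt{2\pi}$, where $\omega$ is the oscillation of the square roots of the variance differences. The constant is optimal at each such level. Versions with other error terms are given for lower quantiles, for the range, and for increments that are only approximately ordered.

## 1 Introduction

There are two classical ways to compare Gaussian suprema: one orders their means, and the other, under a much more rigid hypothesis, orders their distributions (see Ledoux and Talagrand, 1991). This paper shows how much of the second conclusion survives when that hypothesis is relaxed.

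**Throughout, $\{X_i, i\in I\}$ and $\{Y_i, i\in I\}$ are mean-zero Gaussian processes on a finite or denumerable set, the $m_i$ are real constants, and**
$$M_X=\sup_i\{X_i+m_i\},\qquad M_Y=\sup_i\{Y_i+m_i\}.$$
We write $Q_p(M)=\inf\{t:P(M\le t)\ge p\}$, allowing the value $+\infty$. The symbols $\xi,\xi',\xi_j$ denote standard Gaussian variables, independent of each other and of the processes, with distribution function $\Phi$ and density $\varphi$.

The basic ordering is
$$E(X_i-X_j)^2\le E(Y_i-Y_j)^2\qquad(i,j\in I).\tag{1}$$
It implies $EM_X\le EM_Y$. This is due to Sudakov (1971) and Fernique (1975) when $m_i=0$, and to Vitale (2000) in general. If the variances are also equal, then $P(M_X>t)\le P(M_Y>t)$ for every $t$ (Slepian, 1962). Vitale observed that equality of variances often fails in applications, and considered instead
$$EX_i^2\le EY_i^2\qquad(i\in I).\tag{2}$$
From (1) and (2) he obtained the integrated inequality
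$$E(M_X-t)_+\le E(M_Y-t)_+.\tag{3}$$

Cohen and Fogarty (2022, §9.1) conjectured that, for centered maxima, (1) and (2) order the tails themselves above the median. Fogarty (2026) disproved this. He also showed that the conclusion is true when the covariance matrices are ordered in the positive semidefinite sense.

Our main result is that the conjectured inequality holds after a deterministic shift. Under (2), put
$$\delta_i=(EY_i^2-EX_i^2)^{1/2},\qquad \omega=\sup_{i,j}|\delta_i-\delta_j|.$$

**Theorem 1** *Assume (1) and (2), with $\omega<\infty$. Then*
$$P\Big(M_X>t+\frac{\omega}{\sqrt{2\pi}}\Big)\le P(M_Y>t)\qquad\text{whenever } P(M_Y>t)\le\tfrac12.\tag{4}$$
*Equivalently,*
$$Q_p(M_X)\le Q_p(M_Y)+\frac{\omega}{\sqrt{2\pi}}\qquad(\tfrac12\le p<1).\tag{5}$$
*For no $p\in[1/2,1)$ can the constant $1/\sqrt{2\pi}$ be reduced, even when all $m_i=0$.*

The shift depends only on the variance differences. It does not involve the cardinality of $I$, the sizes of the variances, or the level, and (4) has neither a factor nor an additive error in the probability. Theorem 1 contains Slepian's inequality above the median. It also implies $EM_X\le EM_Y$ under (1) alone, and hence (3). Its special case $\omega=0$ follows by combining the results of Slepian and Fogarty.

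For comparison, (3), Markov's inequality and Gaussian isoperimetry give (5) with the error $\sup_i(EY_i^2)^{1/2}\,E(\xi-z\mid\xi>z)$, where $z=\Phi^{-1}(p)$. This is small for fixed bounded processes as $p\to1$. However, it measures the size of $Y$, and does not vanish even when $X=Y$.

The method also applies when (1) fails.

**Theorem 2** *Assume (2), and let $\{V_i,i\in I\}$ be a mean-zero Gaussian process such that*
$$E(X_i-X_j)^2+(\delta_i-\delta_j)^2\le E(Y_i-Y_j)^2+E(V_i-V_j)^2\qquad(i,j\in I).\tag{6}$$
*Then, for $1/2\le p<1$,*
$$Q_p(M_X)\le Q_p(M_Y)+E\sup_iV_i+\sup_i(EV_i^2)^{1/2}.\tag{7}$$
*In particular, if $|I|=n$, (2) holds, and (1) holds up to an additive error $\gamma\ge0$, then for these $p$*
$$Q_p(M_X)\le Q_p(M_Y)+\sqrt{\gamma\log n}+\sqrt{\gamma/2}+\omega.\tag{8}$$

Chatterjee (2005) proved the error bound $\sqrt{\gamma\log n}$ for means. Inequality (8) has the same leading term, uniformly over the upper quantiles. Chernozhukov, Chetverikov and Kato (2015) give related bounds in which the error is added to the probability.

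Finally, we treat all levels and other convex functionals. For finite $I$, let $A$ be the matrix
$$A_{ij}=EY_iY_j-EX_iX_j.$$
Put $c(p)=1/\sqrt2$ for $p\ge1/2$, and
$$c(p)=\inf_{\tau>0}\big\{2(1+1/\tau)\log(1+\tau/p)\big\}^{1/2}\qquad(0<p<1/2).$$

**Theorem 3** *Let $|I|=n$, and let $f:\mathbb R^n\to\mathbb R$ be convex and Lipschitz. Suppose that, for some $\Delta\ge0$,*
$$\sum_{i,j}A_{ij}\partial_{ij}f\ge0\ \text{ as a distribution},\qquad 0\le\langle A\nabla f,\nabla f\rangle\le\Delta^2\ \text{ a.e.}\tag{9}$$
*Then $Q_p(f(X))\le Q_p(f(Y))+c(p)\Delta$ for $0<p<1$.*

The first condition in (9) is the usual one for $Ef(X)\le Ef(Y)$ (cf. Kahane, 1986). Two consequences hold for denumerable $I$ and all $0<p<1$. *Under (1) and (2),*
$$Q_p(M_X)\le Q_p(M_Y)+c(p)\sup_i\delta_i.\tag{10}$$
*Under (1) alone, the ranges $R_X=\sup_{i,j}\{X_i+m_i-X_j-m_j\}$ and $R_Y$ satisfy*
$$Q_p(R_X)\le Q_p(R_Y)+c(p)\sup_{i,j}\big\{E(Y_i-Y_j)^2-E(X_i-X_j)^2\big\}^{1/2}.\tag{11}$$
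Inequality (10) contains Slepian's inequality at every level. Inequality (11) is a distributional counterpart of Fernique's comparison for increasing convex functions of the range.

The inequalities are proved in Section 2. Section 3 establishes sharpness and recovers the comparison of means.

## 2 Proofs

We use the inequality of Ehrhard (1983): if $Z$ is a Gaussian vector and $C,D$ are closed convex sets of positive probability, then for $0<\theta<1$
$$\Phi^{-1}P(Z\in\theta C+(1-\theta)D)\ge\theta\,\Phi^{-1}P(Z\in C)+(1-\theta)\,\Phi^{-1}P(Z\in D).$$
In particular, for convex $f$, the function $t\mapsto\Phi^{-1}P(f(Z)\le t)$ is concave where it is finite. The distribution function of $f(Z)$ is therefore strictly increasing where its values lie in $(0,1)$. It follows that $Q_p(f(Z))$ is continuous in $p\in(0,1)$, and that convergence in law to $f(Z)$ entails convergence of these quantiles.

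Two reductions apply throughout. First, $I$ may be taken to be $\{1,\dots,n\}$, since $M_n\uparrow M$ implies $Q_p(M_n)\uparrow Q_p(M)$. Second, $X$ and $Y$ may be taken to be nonsingular, since adding a small multiple of $(\xi_1,\dots,\xi_n)$ to both leaves $A$ unchanged.

Take $X,Y$ independent and put $Z^s=\sqrt{1-s}\,Y+\sqrt s\,X$ for $0\le s\le1$. The density $\varphi_s$ of $Z^s$ satisfies
$$\partial_s\varphi_s=-\tfrac12\sum_{i,j}A_{ij}\partial_{ij}\varphi_s.\tag{12}$$

Since $A$ may be indefinite, (12) need not be parabolic in either direction of time. The idea is to let Ehrhard's inequality control the second derivatives that enter with one sign, and to control the others by minimizing over a moving family of thresholds.

**Lemma 1** *Let $B$ be a symmetric matrix with positive entries, with $B_{ii}=A_{ii}$ and $B_{ij}\ge A_{ij}$. Let $\Lambda$ be an open subset of a Euclidean space, and let $T:[0,1]\times\Lambda\to(0,\infty)^n$ be smooth. Suppose that:*

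*(i) $\min_{s,i}T_i(s,\lambda)\to\infty$ as $\lambda$ leaves the compact subsets of $\Lambda$;*

*(ii) whenever $h$ is a smooth concave function on $\mathbb R^n$ with positive first partial derivatives and $\lambda$ minimizes $h(T(s,\cdot))$, the derivatives of $h$ at $T(s,\lambda)$ satisfy*
$$\tfrac12\sum_{i,j}B_{ij}\partial_{ij}h\le\langle\nabla h,\partial_sT(s,\lambda)\rangle.$$

*Then $Q_p(M_X)\le Q_p(M_Y)+\max_iT_i(1,\lambda)$ for all $\lambda\in\Lambda$ and $1/2\le p<1$.*

**Proof** Let $F(s,x)=P(Z_i^s\le x_i\text{ for all }i)$ and $k=\Phi^{-1}(F)$. These functions are smooth, $\partial_ik>0$, and $k(s,\cdot)$ is concave by Ehrhard's inequality. Since $\partial_{ij}F\ge0$ for $i\ne j$, (12) gives $\partial_sF\ge-\frac12\sum B_{ij}\partial_{ij}F$. Substituting $F=\Phi(k)$, we obtain
$$\partial_sk\ge-\tfrac12\sum_{i,j}B_{ij}\partial_{ij}k+\tfrac k2\sum_{i,j}B_{ij}\,\partial_ik\,\partial_jk.\tag{13}$$
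The last term is strictly positive where $k>0$.

By continuity we may assume $p>1/2$, so that $z=\Phi^{-1}(p)>0$. Put $x_i=Q_p(M_Y)-m_i$ and
$$K(s,\lambda)=k(s,x+T(s,\lambda)).$$
By (i), the set $\{K\le z\}$ is compact. It does not meet $\{s=0\}$, because $k(0,x)=z$ and $T_i>0$.

Suppose that this set is nonempty, and choose a point $(s,\lambda)$ in it with $s$ minimal. At that point $K=z$, $\partial_sK\le0$, and $\lambda$ minimizes $K(s,\cdot)$. On the other hand, (13) and condition (ii), applied to $h=k(s,x+\cdot)$, give
$$\partial_sK=\partial_sk+\langle\nabla k,\partial_sT\rangle>0.$$
This is a contradiction. Thus $K(1,\lambda)>z$ for every $\lambda$, which implies the assertion. ∎

The sharp constant comes from the following function.

**Lemma 2** *For $0<\alpha<\beta$, there is a smooth positive function $b$ on $(\alpha^2,\beta^2)$ such that*
$$b''(a)=-\frac1{4a\,b(a)},\qquad b'(\alpha^2+)=+\infty,\qquad b'(\beta^2-)=-\infty,\tag{14}$$
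*and $\max b\le(\beta-\alpha)/\sqrt{2\pi}$.*

**Proof** For $0<c<1$, solve $w''=w-1/w$ with $w(0)=c$ and $w'(0)=0$. While positive, the solution is even and concave, and
$$w'^2=w^2-c^2+2\log(c/w).$$
It therefore reaches zero, with infinite slope, at $\pm\rho_0(c)$, where
$$\rho_0(c)=c\int_0^1\frac{dv}{\{2\log(1/v)-c^2(1-v^2)\}^{1/2}}.$$
The expression in braces is at least $(1-c^2)(1-v^2)$. Hence $\rho_0$ is finite and continuous, with $\rho_0(0+)=0$. For $c=1$ that expression has a double zero at $v=1$, so $\rho_0(1-)=\infty$ by monotone convergence.

Choose $c$ with $2\rho_0(c)=\log(\beta/\alpha)$, and set
$$b(a)=\sqrt a\;w\Big(\tfrac12\log\frac a{\alpha\beta}\Big).$$
Then $b'=(w+w')/(2\sqrt a)$ and $b''=(w''-w)/(4a^{3/2})$, which gives (14). Moreover, $b$ is strictly concave and tends to zero at both endpoints.

Let $b_*=\max b$. For $0<y<b_*$, let $d_-(y)<d_+(y)$ be the two positive solutions of $b(d^2)=y$, and put
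$$P_\pm=|b'(d_\pm^2)|,\qquad D_\pm=2d_\pm P_\pm.$$
These four quantities tend to zero as $y\uparrow b_*$. Differentiation in $y$ gives
$$d_\pm'=\mp\frac1{D_\pm},\qquad (P_\pm^2)'=-\frac1{2y\,d_\pm^2},\qquad (D_\pm^2)'=\mp4P_\pm-\frac2y.$$
Integrating the second identity from $y$ to $b_*$ shows that $P_-\ge P_+$. The third then gives $(D_+^2+D_-^2)'\ge-4/y$, so that
$$D_+^2+D_-^2\le4\log(b_*/y).$$
The harmonic mean of $D_+$ and $D_-$ is at most their quadratic mean. Consequently
$$\beta-\alpha=\int_0^{b_*}\Big(\frac1{D_+}+\frac1{D_-}\Big)dy\ge\int_0^{b_*}\frac{2\,dy}{\sqrt{2\log(b_*/y)}}=\sqrt{2\pi}\,b_*.\qquad∎$$

**Proof of (4) and (5).** It suffices to prove (5). Adding a small multiple of $\xi$ to every $Y_i$ and passing to the limit, we may assume that all $\delta_i>0$. Choose $0<\alpha<\min_i\delta_i$ and $\beta>\max_i\delta_i$, and take $b$ from Lemma 2. Put $a_i=\delta_i^2$. Condition (1) says that
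$$A_{ij}\le B_{ij}:=\tfrac12(a_i+a_j),$$
and equality holds on the diagonal.

Fix $\varepsilon>0$, write $r=\sqrt{s+\varepsilon}$, and define
$$T_i(s,a)=r\{b(a)+b'(a)(a_i-a)\},\qquad a\in\Lambda=(\alpha^2,\beta^2).$$
By concavity, $T_i\ge rb(a_i)>0$. Condition (i) follows from (14), since each $a_i$ lies inside $\Lambda$.

To check (ii), suppose that $a$ minimizes $h(T(s,\cdot))$. At $T(s,a)$, let $H$ be the Hessian form of $h$ and let $S=\sum_i\partial_ih$. Set $u_i=a_i+a$ and $v_i=a_i-a$. Then
$$\partial_aT=rb''v,\qquad \partial_a^2T=rb'''v-rb''\mathbf 1,$$
where $\mathbf 1=(1,\dots,1)$. The first and second order conditions for a minimum are therefore
$$\langle\nabla h,v\rangle=0,\qquad r^2(b'')^2H(v,v)-rb''S\ge0.$$
By (14), the latter reads $-H(v,v)\le4abS/r$. Now $B_{ij}=(u_iu_j-v_iv_j)/(4a)$, and $H(u,u)\le0$ by concavity. Hence
$$\tfrac12\sum_{i,j}B_{ij}\partial_{ij}h=\frac{H(u,u)-H(v,v)}{8a}\le\frac{bS}{2r}=\langle\nabla h,\partial_sT\rangle,$$
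which is (ii).

Apply Lemma 1, and take for $a$ the maximizer of $b$. This gives
$$Q_p(M_X)\le Q_p(M_Y)+\sqrt{1+\varepsilon}\;\frac{\beta-\alpha}{\sqrt{2\pi}}.$$
Let $\varepsilon\downarrow0$, $\alpha\uparrow\min_i\delta_i$ and $\beta\downarrow\max_i\delta_i$. ∎

**Proof of Theorem 2.** Write $V_i=\langle w_i,W\rangle$, with $W$ standard Gaussian in $\mathbb R^n$. Fix $\varepsilon>0$ and replace $Y_i$ by $Y_i+\sqrt\varepsilon\,\xi$, keeping the original values of $\delta_i$. By (6), the new matrix $A$ satisfies
$$A_{ij}\le B_{ij}:=\delta_i\delta_j+\varepsilon+\tfrac12|w_i-w_j|^2,$$
with equality on the diagonal. With $r=\sqrt{s+\varepsilon}$, define
$$U(s,\eta)=E\max_i\langle w_i,\eta+rW\rangle+\varepsilon(|\eta|^2+ns),\qquad\eta\in\mathbb R^n.$$
This function is smooth, solves the heat equation $\partial_sU=\frac12\sum_l\partial_{\eta_l}^2U$, and satisfies $U-\langle w_i,\eta\rangle\ge\varepsilon|\eta|^2$.

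For $(\eta,\zeta,\rho)\in\Lambda=\mathbb R^n\times\mathbb R^n\times\mathbb R$, put
$$u_i=\tfrac12\{e^\rho+e^{-\rho}(\varepsilon+|w_i-\zeta|^2)\},\qquad v_i=\partial_\rho u_i,$$
$$T_i=U(s,\eta)-\langle w_i,\eta\rangle+ru_i.$$
Then $T_i>0$. Condition (i) holds because $u_i$ is at least each of $e^\rho/2$, $\varepsilon e^{-\rho}/2$ and $|w_i-\zeta|$.

Consider a minimum of $h(T(s,\cdot))$, with $H$ and $S$ as before. The first order conditions in $\zeta$ and $\eta$ give
$$\zeta=S^{-1}\sum_i(\partial_ih)\,w_i=\nabla_\eta U.$$
The Laplacian in $\eta$ and the second derivative in $\rho$ are nonnegative. Since $\partial_\rho v=u$, this means that
$$\sum_{i,j}\langle w_i-\zeta,w_j-\zeta\rangle\,\partial_{ij}h+2S\,\partial_sU\ge0,\qquad r^2H(v,v)+r\langle\nabla h,u\rangle\ge0.$$
Direct expansion shows that
$$B_{ij}=\delta_i\delta_j+u_iu_j-v_iv_j-\langle w_i-\zeta,w_j-\zeta\rangle.$$
Using $H(\delta,\delta)\le0$ and $H(u,u)\le0$, we obtain
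$$\tfrac12\sum_{i,j}B_{ij}\partial_{ij}h\le\frac{\langle\nabla h,u\rangle}{2r}+S\,\partial_sU=\langle\nabla h,\partial_sT\rangle.$$

Thus Lemma 1 applies. Taking $\eta=\zeta=0$ and $e^{2\rho}=\varepsilon+\max_i|w_i|^2$ gives
$$\max_iT_i(1,\eta,\zeta,\rho)\le\sqrt{1+\varepsilon}\,\big(E\max_iV_i+e^\rho\big)+n\varepsilon,$$
and (7) follows as $\varepsilon\downarrow0$.

For (8), take $V_i=\sqrt{\gamma/2}\,\xi_i+(\delta_i-\bar\delta)\xi$, where $\bar\delta=(\max_i\delta_i+\min_i\delta_i)/2$. Then (6) holds, and
$$E\max_iV_i\le\sqrt{\gamma\log n}+\frac\omega{\sqrt{2\pi}},\qquad (EV_i^2)^{1/2}\le\sqrt{\gamma/2}+\frac\omega2.\qquad∎$$

**Proof of Theorem 3.** Here we average the distribution function over a growing interval. We may assume that $f$ is not constant. Put $G(s,t)=P(f(Z^s)\le t)$.

For $t>\inf f$, the level sets of $f$ are Lebesgue null, so $G$ and $\partial_sG$ are jointly continuous there. In this region $0<G<1$, and $\Phi^{-1}G$ is concave in $t$. Thus $G$ is log-concave and locally Lipschitz in $t$, and its right derivative $G'$ in $t$ is positive and right-continuous.

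Let $\chi\ge0$ be smooth with compact support in $(\inf f,\infty)$, and let $\psi'=\chi$. We have
$$\frac d{ds}E\psi(f(Z^s))\le-\tfrac12E\big[\psi''(f)\langle A\nabla f,\nabla f\rangle\big](Z^s).$$
For smooth $f$, this follows from (12), integration by parts, and the first condition in (9). The general case follows by mollifying $f$: that condition is preserved, and the gradients converge boundedly almost everywhere. Since $E\psi(f(Z^s))=\psi(\infty)-\int\chi G\,dt$, the second condition in (9) yields
$$\int\chi\,\partial_sG\,dt\ge-\frac{\Delta^2}2\int(\chi')_-\,G'\,dt,\tag{15}$$
where $x_-=\max\{-x,0\}$.

Fix $t_0>Q_p(f(Y))$, and subtract a constant from $f$ so that $t_0=0$. Then $\inf f<0$ and $G(0,0)>p$. For $\theta\ge0$, let $\mu(dv)=Ce^{-\theta v^2/2}dv$ be a probability measure on $[0,1]$, and put
$$N(s,\ell)=\int_0^1G(s,\ell v)\,\mu(dv).$$
This function is continuous for $\ell\ge0$. The substitution $t=\ell v$ shows that it is continuously differentiable for $\ell>0$, and
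$$J:=\partial_\ell N=\int_0^1vG'(s,\ell v)\,\mu(dv)>0.$$

In (15), take $\chi(t)$ to be $(C/\ell)e^{-\theta t^2/(2\ell^2)}$ times a smooth cutoff that rises from 0 to 1 on $[-\varepsilon,0]$ and falls from 1 to 0 on $[\ell,\ell+\varepsilon]$. Letting $\varepsilon\downarrow0$ gives
$$\partial_sN\ge-\frac{\Delta^2}{2\ell}\big\{\theta J+Ce^{-\theta/2}G'(s,\ell)\big\}.$$
We shall find a constant $\kappa$ such that
$$\theta J+Ce^{-\theta/2}G'(s,\ell)\le\kappa J\qquad\text{whenever }\ell>0\text{ and }N(s,\ell)=p.\tag{16}$$
Granting this, take $L>\Delta\sqrt\kappa$ and $\ell=L\sqrt s$. The function $s\mapsto N(s,L\sqrt s)$ starts above $p$. Wherever it equals $p$, its derivative is at least $J(L^2-\kappa\Delta^2)/(2\ell)>0$. It therefore never reaches $p$, and
$$N(1,L)>p.\tag{17}$$

*The case $p\ge1/2$.* Take $\theta=0$, so that $C=1$. We use the following observation (cf. Fogarty, 2026). If $\Phi^{-1}\Gamma$ is concave on an interval and the average of $\Gamma$ there is at least $1/2$, then this average is at most the value $\Phi(y)$ of $\Gamma$ at the midpoint. Indeed, a supporting line at the midpoint bounds it by an average of terms $\frac12\{\Phi(y+u)+\Phi(y-u)\}$. These terms are less than $1/2$ if $y<0$, and at most $\Phi(y)$ if $y\ge0$.

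Suppose that $N(s,\ell)=p$. Put $y=\Phi^{-1}G(s,\ell)$ and $q=G'(s,\ell)/\varphi(y)$. On $[0,\ell]$, the function $\Gamma(t)=\Phi(y-q(\ell-t))$ majorizes $G(s,t)$, so the observation gives $p\le\Phi(y-q\ell/2)$. In particular $y-q\ell/2\ge0$, and concavity of $\Phi$ on $[0,\infty)$ gives
$$p\le G(s,\ell)-\tfrac\ell2G'(s,\ell).$$
Integration by parts shows that $J=(G(s,\ell)-p)/\ell$. Hence (16) holds with $\kappa=2$. By (17) and the observation again, $G(1,L/2)>p$. Letting $L\downarrow\sqrt2\,\Delta$ gives $Q_p(f(X))\le t_0+\Delta/\sqrt2$.

*The case $p<1/2$.* Take $\theta=2\log(1+\tau/p)$ with $\tau>0$. Log-concavity and $G\le1$ imply that $G'(s,t)\ge G(s,t)G'(s,\ell)$ for $0\le t\le\ell$. Both $v$ and $G(s,\ell v)$ increase with $v$. So when $N(s,\ell)=p$, Chebyshev's association inequality gives
$$J\ge G'(s,\ell)\,p\int_0^1v\,\mu(dv)=\frac\tau\theta\,Ce^{-\theta/2}G'(s,\ell).$$
Thus (16) holds with $\kappa=\theta(1+1/\tau)$. By (17), $G(1,L)>p$, and hence $Q_p(f(X))\le t_0+\Delta\sqrt\kappa$. Take the infimum over $\tau$.

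In both cases $t_0>Q_p(f(Y))$ was arbitrary, and the theorem follows. ∎

**Proofs of (10) and (11).** Let $f_\pm(x)=\max_i\{\pm(x_i+m_i)\}$. As distributions, $\partial_{ij}f_\pm\le0$ for $i\ne j$ and $\sum_j\partial_{ij}f_\pm=0$. Therefore (1) gives
$$\sum_{i,j}A_{ij}\partial_{ij}f_\pm=-\tfrac12\sum_{i\ne j}(A_{ii}+A_{jj}-2A_{ij})\,\partial_{ij}f_\pm\ge0.$$
For $f=f_+$, the gradient is almost everywhere a coordinate vector $e_i$, and $\langle Ae_i,e_i\rangle=\delta_i^2$. For $f=f_++f_-$, the gradient has the form $e_i-e_j$, and
$$\langle A(e_i-e_j),e_i-e_j\rangle=E(Y_i-Y_j)^2-E(X_i-X_j)^2.$$
Theorem 3 now gives both inequalities. ∎

## 3 Sharpness and a Connection with the Sudakov–Fernique Comparison

We first complete the proof of Theorem 1. Fix $p\in[1/2,1)$ and $0<\delta_1<\delta_2$. For $L>0$, put
$$z=\Phi^{-1}(p),\qquad \eta=\frac{\delta_2-\delta_1}{2\sqrt{\delta_1\delta_2}},\qquad L'=\sqrt{L^2+\eta^2+1},$$
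and define
$$X_1=\delta_1(L\xi+\eta\xi'),\quad X_2=\delta_2(L\xi-\eta\xi'),\quad Y_i=\delta_iL'\xi,\quad m_i=-\delta_iL'z.$$
Here $A_{ii}=\delta_i^2$ and $A_{12}=(\delta_1^2+\delta_2^2)/2$. Thus (2) holds, and (1) holds with equality. Also $Q_p(M_Y)=0$.

For fixed $t>0$ and $L\to\infty$,
$$P(M_X\le t)\le E\,\Phi\Big(\frac{L'z+t/\delta_1-\eta|\xi'|}L\Big)=p+\frac{\varphi(z)}L\Big(\frac t{\delta_1}-\eta\sqrt{\frac2\pi}\Big)+O(L^{-2}).$$
This is eventually less than $p$ if $t<\delta_1\eta\sqrt{2/\pi}$. Hence
$$\liminf_{L\to\infty}\{Q_p(M_X)-Q_p(M_Y)\}\ge\frac\omega{\sqrt{2\pi}}\sqrt{\frac{\delta_1}{\delta_2}}.\tag{18}$$
Letting $\delta_1/\delta_2\uparrow1$ shows that the constant in (5) is optimal.

To remove the means, we use Vitale's (2000) device of approximating a positive constant by a centered Gaussian supremum. After a common shift, assume that $m_i>0$. For $1\le j\le N$, put
$$X_{ij}=X_i+\frac{m_i\xi_j}{\sqrt{2\log N}},\qquad Y_{ij}=Y_i+\frac{m_i\xi_j}{\sqrt{2\log N}}.$$
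These centered processes satisfy (1) and (2) with the same $\omega$. Their maxima converge in probability to $M_X$ and $M_Y$ as $N\to\infty$, so their quantiles converge as well. This proves the last assertion of Theorem 1. ∎

The case of a single variable explains the restrictions in that theorem. If (2) fails, the difference of the quantiles tends to infinity as $p\uparrow1$. If $X=0$ and $Y=\delta\xi$, then $\omega=0$, but the difference is $\delta|\Phi^{-1}(p)|$ for $p<1/2$. Since $c(p)\sim\sqrt{2\log(1/p)}\sim|\Phi^{-1}(p)|$ as $p\downarrow0$, this example also shows that (10) is asymptotically sharp in the lower tail.

The coefficient of $\sqrt{\gamma\log n}$ in (8) is optimal, as one sees from $X_i=\xi_i$, $Y_i=\xi$ and $m_i=0$. We do not claim that $c(p)$ is optimal at a fixed level, but the shift in (11) cannot be omitted. Take $\delta_2=3\delta_1$ in the two-variable example, adjoin $X_0=Y_0=0$, and let $m_0\to-\infty$. Then $R_X+m_0$ and $R_Y+m_0$ tend to the original maxima. By (18), $c(p)$ in (11) cannot be replaced by $1/7$ for any $p\ge1/2$.

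Finally, the comparison of means is a limiting case of Theorem 1 at the median. Let $I$ be finite and assume only (1). For large $L$, the processes $X_i+L\xi$ and $Y_i+2L\xi$ satisfy (1) and (2). Their variance differences are $3L^2+O(1)$, so their $\omega$ tends to zero. For any integrable $M$ independent of $\xi$,
$$P(M+L\xi\le t)=\frac12+\frac{t-EM}{L\sqrt{2\pi}}+o(L^{-1}),$$
and therefore $Q_{1/2}(M+L\xi)\to EM$. Thus (5) gives $EM_X\le EM_Y$, and monotone convergence extends this to denumerable $I$. When (2) also holds, adjoining $X_0=Y_0=0$ with $m_0=t$ gives (3), as in Vitale (2000).

## 4 Acknowledgment

Several ingredients are borrowed. The use of (12) for orthant probabilities goes back to Plackett (1954) and Slepian (1962). Borell (2003) applied a maximum principle to $\Phi^{-1}$ of solutions of the heat equation in his proof of Ehrhard's inequality. Fogarty (2026) used Ehrhard's inequality for comparison above the median when $A$ is positive semidefinite. The function in Lemma 2 describes, in dual coordinates, a self-similarly expanding solution of curve shortening in the Minkowski plane. Such solutions were classified by Halldorsson (2015), although no result about that flow is needed here.

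## References

Borell, C. (2003). The Ehrhard inequality. *C. R. Math. Acad. Sci. Paris* **337**, 663–666.

Chatterjee, S. (2005). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields* **162**, 47–70.

Cohen, P. L. and Fogarty, C. B. (2022). Gaussian prepivoting for finite population causal inference. *J. R. Stat. Soc. Ser. B* **84**, 295–320.

Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Math. Scand.* **53**, 281–301.

Fernique, X. (1975). Régularité des trajectoires des fonctions aléatoires gaussiennes. *Lecture Notes in Math.* **480**, 1–96. Springer.

Fogarty, C. B. (2026). Gaussian comparison above the median. arXiv:2607.06874.

Halldorsson, H. P. (2015). Self-similar solutions to the mean curvature flow in the Minkowski plane $\mathbb R^{1,1}$. *J. Reine Angew. Math.* **704**, 209–243.

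Kahane, J.-P. (1986). Une inégalité du type de Slepian et Gordon sur les processus gaussiens. *Israel J. Math.* **55**, 109–110.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika* **41**, 351–360.

Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.* **41**, 463–501.

Sudakov, V. N. (1971). Gaussian random processes and measures of solid angles in Hilbert space. *Soviet Math. Dokl.* **12**, 412–415.

Vitale, R. A. (2000). Some comparisons for Gaussian processes. *Proc. Amer. Math. Soc.* **128**, 3043–3046.
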